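\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,bm}
\usepackage{algorithm,algorithmic}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\CG}{\mathcal{C}_{\Gamma}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Work Capacity of Unbalanced Freelance Markets with Light-Tailed Supply and Demand: Tight Limits and Decentralized Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee, Varshney, and Vishwanath gave decentralized schemes that nearly achieve the capacity of large freelance markets. For jobs whose tasks must start together, their guarantees need nearly equal supplies of all skills, nearly identical worker categories, and a complete compatibility graph. We remove these conditions and quantify the loss. Suppose arrivals and availability are i.i.d.\ over time with Poisson-type tail bounds, each job needs at most $d$ skills, and each skill offered by a category has mean supply at least $C$, in units of the largest task or individual offer. Then a decentralized scheme stabilizes a fraction $1-(2\sqrt{\log d}+16)/\sqrt C$ of the outer region given by mean supplies. In the worst case no policy improves the order of this loss for $d\ge2$, nor its leading constant when $\log C\ll\log d\ll C$. At load $1-\alpha\ge1/2$, once $\alpha^2C$ exceeds a threshold set by the shapes of the jobs, a suitably tuned scheme keeps the mean backlog below a fraction $\alpha e^{-\alpha^2C/160}$ of one epoch's demand. Neither bound depends on the numbers of job types, skills, or categories.
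\end{abstract}

\section{Introduction}

A skilled job on a freelance platform often needs several kinds of labor at once, and only some categories of workers may be acceptable to its customer. Both demand and available labor fluctuate. A central planner could solve a packing problem in every period, but customers prefer to hire for themselves. It is therefore natural to ask how much throughput and delay this freedom costs.

Chatterjee, Varshney, and Vishwanath \cite{CVV} posed this question in a queueing model. They characterized the capacity region using MaxWeight scheduling \cite{TE}, and enclosed it in an outer region that compares mean demand with mean supply. Their main decentralized guarantees \cite[Thms.~13 and 17]{CVV} concern a fixed $\alpha>0$ and a growing number $N$ of job types. They state that greedy hiring stabilizes a fraction $1-\alpha$ of the outer region, with an $O(\log N)$ backlog with probability $1-o(N^{-2})$.

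These guarantees need a balanced market. Mean supplies of any two skills must agree up to a subpolynomial term, although the supplies grow polynomially. With several categories, the categories must also be nearly identical and all be open to every job. Balance is avoided only for a single category with separately schedulable tasks \cite[Thm.~11]{CVV}. The later extension to precedence constraints, which we do not treat, keeps both the balance condition and the logarithmic backlog \cite[Thm.~4]{CBVV}. Thus a market with twice as many programming hours as design hours, whose jobs need both at once, is not covered.

Several other lines of work bear on the question. For packing problems with capacities $C$ and $d$ resources per request, Kesselheim, Radke, T\"onnis, and V\"ocking \cite{KRTV} obtain a fraction $1-O(\sqrt{\log(2d)/C})$ of the optimum by solving a linear program for each request in random order. Approximations of this kind can be inserted into MaxWeight, so we do not claim this order of loss as new in itself. Like them, we take a union bound only over a job's own resources. Greedy service in random order resembles max--min fair bandwidth sharing, whose stability is known for divisible, deterministic capacity \cite{dVLK,Bramson}. Vanishing waiting is known for multi-server jobs with one kind of resource \cite{WXH} and for single-server jobs with compatibility constraints \cite{WZS}. Our routing borrows exponential prices from \cite{AAFPW}, comparison with a random reference assignment from \cite{DJSW}, and the summing of best-response gains from \cite{AAEMS}.

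In this paper we prove three things, under the tail conditions of Sec.~\ref{sec:model}. First, the GreedyJob scheme of \cite{CVV} needs no balance condition, and its worst-case loss matches that of the best centralized policy, including the leading constant when $\log C\ll\log d\ll C$. Second, beyond an explicit margin its mean backlog is an exponentially small fraction of demand, uniformly in the size of the market. Third, both guarantees extend to every compatibility graph and all four job classes of \cite{CVV} when jobs choose categories by posted prices. The main new tool is a one-epoch contraction inequality for greedy service (Prop.~\ref{prop:service}).

\section{System Model}
\label{sec:model}

We use the model of \cite{CVV}. There are $N$ job types, $S$ skills, and $L$ categories of agents. A job of type $j$ has a \emph{task} of $r_{j,s}$ hours for each skill $s$ with $r_{j,s}>0$. It may use the categories in $\mathcal N(j)\subseteq[L]$, and these sets form the compatibility graph. An agent of category $l$ and type $m$ offers $h^l_{m,s}$ hours of skill $s$. We choose the unit of work, still called an hour, so that all $r_{j,s},h^l_{m,s}\le1$. Let $r_{\min}$ be the size of the smallest task. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

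At epoch $t$, $A_j(t)$ new jobs of type $j$ join those already waiting, and $U^l_m(t)$ agents of each kind are available. The vectors $\mathbf A(t)$ and $\mathbf U(t)$ form two independent i.i.d.\ sequences, with $\EX\mathbf A(t)=\vl$ and $\mathbf U(t)\sim\Gamma$. For $p=(l,s)$ put
\[
Y_p(t)=\sum_m U^l_m(t)h^l_{m,s},\qquad c_p=\EX Y_p(t).
\]
We call $p$ a \emph{resource} if $c_p>0$, and write $C=\min_pc_p$, the minimum being over resources. A task is allocated in full or not at all, but agents may share it. Hence a set of tasks fits in resource $p$ exactly when its total size is at most $Y_p(t)$.

A job is \emph{non-decomposable} if its tasks must be allocated in one epoch, and \emph{inflexible} if it must stay within one category. These two alternatives give four classes of systems. An \emph{option} for type $j$ assigns each of its tasks to a resource of the right skill in a category of $\mathcal N(j)$, using a single category if jobs are inflexible. We identify an option with its vector $a=(a_p)$ of hours, and assume that every type has an option.

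An \emph{item} is a unit that our schemes allocate all at once. Items are whole jobs; in decomposable systems one may instead take them to be single tasks. Let $d$ be the largest number of tasks in an item, and let $\Delta$ be the largest ratio of an item's total hours to its smallest task. Then $d\le\Delta$, with equality if the tasks of each item have equal size. If items are tasks, $d=\Delta=1$.

\begin{definition}
A system is \emph{regular} if
\begin{align}
\EX e^{-zY_p(t)}&\le e^{-c_p(z-z^2/2)}&&\text{for all $p$ and $z\in[0,1]$},\label{eq:S}\\
\EX e^{\sum_jz_jA_j(t)}&\le e^{\sum_j\lambda_j(e^{z_j}-1)}&&\text{for all $(z_j)\in[0,1]^N$}.\label{eq:A}
\end{align}
\end{definition}

The decentralized results of \cite{CVV} assume independent counts, each Gaussian- or Poisson-dominated. The logarithmic moment generating function of such a count, of mean $\mu$, is at most $\mu(z+z^2/2)$ or $\mu(e^z-1)$ respectively. Since $h^l_{m,s}\le1$, those systems are regular. Condition \eqref{eq:S} also permits arbitrary dependence between resources. We assume no scaling regime.

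Let $B(t)$ be the number of unallocated hours just after epoch $t$, starting from any fixed finite backlog. Let $H=\sum_{j,s}\lambda_jr_{j,s}$ be the mean demand per epoch. A system is \emph{stable} if $\limsup_t\EX B(t)<\infty$. This is equivalent to the definition in \cite{CVV}, which counts jobs; at most $B(t)/r_{\min}$ jobs are waiting.

\section{Capacity and Outer Region}

The capacity region $\CG$ is the closure of the set of rates that some policy stabilizes. Define the outer region
\[
\Lambda=\Big\{\vl:\ \exists\,x_{j,a}\ge0\text{ with }\sum_ax_{j,a}=\lambda_j\ \ \forall j,\quad\sum_{j,a}x_{j,a}a_p\le c_p\ \ \forall p\Big\},
\]
where $a$ ranges over the options of type $j$. For flexible jobs this is the region $\mathcal C^{out}_{\bm\mu}$ of \cite{CVV}, by max-flow min-cut applied to each skill. For inflexible jobs it is their region $\mathcal C^O$, with each type confined to its permitted categories. In both cases $\CG\subseteq\Lambda$ \cite[Thms.~6 and 14]{CVV}. Our first result is an inner bound. Put
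\[
\alpha_0=\frac{2\sqrt{\log d}+16}{\sqrt C}.
\]

\begin{theorem}
\label{thm:inner}
Every regular system with $\alpha_0<1$, in any of the four classes, satisfies $(1-\alpha_0)\Lambda\subseteq\CG$.
\end{theorem}
\begin{IEEEproof}
The scheme of Thm.~\ref{thm:multi} stabilizes these rates.
\end{IEEEproof}

For the converse, call a system \emph{elementary} if it has one category, non-decomposable jobs with one-hour tasks, agents who each offer one hour of one skill, independent Poisson counts, and mean supply $C$ of every skill. Such systems are regular and perfectly balanced.

\begin{theorem}
\label{thm:converse}
There is an absolute constant $C_0$ such that the following hold for all integers $C\ge C_0$ and $d\ge2$, and all $\alpha\in(0,1/4]$.
\begin{itemize}
\item[(a)] If $\log d\ge100\alpha^2C$, some elementary system with at most $d$ tasks per job has $(1-\alpha)\Lambda\not\subseteq\CG$.
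\item[(b)] The same holds if $\log d\ge\dfrac{\alpha^2C}{4(1-\alpha)}+9\log C$.
\item[(c)] In the elementary system with $N=S=1$ and $\lambda=(1-\alpha)C$, every policy has $\EX B(t)\ge\alpha e^{-4-8\alpha^2C}H$ for all $t\ge1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Let $\alpha^*(C,d)$ be the least $\alpha$ such that $(1-\alpha)\Lambda\subseteq\CG$ in all regular systems with minimum mean supply $C$ and at most $d$ tasks per job. For large integers $C$, Thm.~\ref{thm:inner} and part (a) give $\alpha^*=\Theta(\min\{1,\sqrt{\log d/C}\})$ for all $d\ge2$. Part (b) identifies the constant:
\[
\alpha^*(C,d)=(2+o(1))\sqrt{\frac{\log d}{C}}\qquad\text{if }\log C=o(\log d)\text{ and }\log d=o(C).
\]

\section{Single-Category Systems and Decentralized Allocations}

When $L=1$, every job has one option and only contention for agents has to be resolved. Alg.~\ref{alg:greedy}, with jobs as items, is the GreedyJob scheme of \cite{CVV}. It has no parameters and uses no statistics. Our analysis relies on its order being uniformly random.

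\begin{algorithm}[h]
\caption{GreedyJob \cite{CVV}, at epoch $t$}
\label{alg:greedy}
\begin{algorithmic}
\STATE Each waiting item $i$ draws a fresh independent number $\tau_i$, uniform on $[0,1]$.
\FOR{each item, in increasing order of $\tau_i$}
\STATE If all its tasks fit in the hours remaining at their resources, it takes those hours. Otherwise it waits.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:single}
Consider GreedyJob in a regular single-category system with $\vl\in(1-\alpha)\Lambda$, where $0<\alpha<1$.
\begin{itemize}
\item[(i)] If $\alpha\ge\alpha_0$, the system is stable.
\item[(ii)] If $\alpha\le1/2$ and $\alpha^2C\ge1200\log(2\Delta)$, then
\[
\limsup_{t\to\infty}\EX B(t)\le\alpha e^{-\alpha^2C/160}H.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

By Thm.~\ref{thm:converse}(c), the exponent in (ii) is optimal up to a constant factor. Under the hypotheses of \cite[Thm.~13]{CVV}, job sizes do not scale, $C=\Omega(N^c)$ for some $c>0$, and $H=O(SC)$ with $S=o(N)$. For fixed $\alpha$, Markov's inequality then shows that in the long run \emph{no} job is left waiting after an epoch, except with probability $e^{-\Omega(N^c)}$. The earlier guarantee was $O(\log N)$ waiting jobs, except with probability $o(N^{-2})$.

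The proof uses a potential on vectors $W=(W_p)$ of waiting hours. For $0<\theta<C/8$ define
\begin{equation}
\Phi(W)=\sum_pc_p\big(e^{\theta W_p/c_p}-1\big),\qquad\gamma=\frac\theta C,\qquad\epsilon=\frac{2\sqrt{\log d}+2}{\sqrt C}.
\label{eq:phi}
\end{equation}
Removing one epoch's mean supply from every resource would shrink $\Phi$ by a factor of at least $e^{\theta}$. GreedyJob does nearly as well, even though a shortage at one resource idles others.

\begin{proposition}
\label{prop:service}
Assume \eqref{eq:S}, with any number of categories. Fix a finite set of items, each with a chosen option, and let $W$ be their total vector of hours. Let $W'$ be what remains after one run of GreedyJob. With $\eta=e^{-\theta(1-\epsilon-6\gamma)}$,
\[
\EX\Phi(W')\le4\Delta\eta\,\Phi(W)\qquad\text{and}\qquad\EX\Phi(W')\le4\eta\,\Phi(W)+b,
\]
where $b<\infty$ depends only on $\theta$, $d$, and $(c_p)$.
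\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:service}.
\end{IEEEproof}

\section{Multi-Category Systems}

With several categories, each job must also choose an option. The decentralized router of \cite{CVV} compares numbers of waiting jobs of the same type, which need not reveal which skill is scarce in a category. We instead let resource $p$, with $W_p$ hours assigned to it, quote the price
\[
c_pe^{\theta W_p/c_p}\big(e^{\theta r/c_p}-1\big)
\]
for a task of $r$ hours. The price of an option is the sum over its tasks, which equals the increase in $\Phi$ that it causes. An inflexible job compares one total per permitted category, and a flexible job compares quotes task by task.

\begin{algorithm}[h]
\caption{Priced GreedyJob, at epoch $t$}
\label{alg:priced}
\begin{algorithmic}
\STATE Jobs from earlier epochs keep their options.
\STATE \textbf{Routing} (skipped if there are no new jobs): each of the $n$ new jobs takes any option.
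\FOR{$\lceil2n\log n\rceil$ steps}
\STATE A uniformly random new job withdraws its option and takes a cheapest one at the current prices.
\ENDFOR
\STATE \textbf{Allocation:} run GreedyJob on all waiting items.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:route}
Assume \eqref{eq:A}, $\vl\in(1-\alpha)\Lambda$ with $0<\alpha<1$, and $0<\theta<C/8$. Let $W^0$ be a fixed vector of hours left from earlier epochs, and let $W^1$ be the vector after arrivals and routing. Then
\[
\EX\Phi(W^1)\le7e^{\theta(1-\alpha+4\gamma)}\Big(\Phi(W^0)+\frac H{1-\alpha}\Big).
\]
If the $A_j(t)$ are independent Poisson variables, this also holds for one-pass routing, in which new jobs enter in uniformly random order and each takes a cheapest option once.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:route}.
\end{IEEEproof}

The two propositions together give our main result.

\begin{theorem}
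\label{thm:multi}
Consider a regular system in any of the four classes, with any compatibility graph. Let $\vl\in(1-\alpha)\Lambda$ with $0<\alpha<1$. Run Priced GreedyJob with $0<\theta<C/8$, and put
\[
q=28\exp\{-\theta(\alpha-\epsilon-10\theta/C)\}.
\]
If $q<1$, the system is stable. If $\Delta q<1$, then
\begin{equation}
\limsup_{t\to\infty}\EX B(t)\le\frac{\Delta q}{1-\Delta q}\cdot\frac H{(1-\alpha)\theta}.
\label{eq:backlog}
\end{equation}
In particular, statement (i) of Thm.~\ref{thm:single} holds with $\theta=\sqrt C$, and statement (ii) holds with $\theta=\alpha C/40$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Under the hypotheses of \cite[Thm.~17]{CVV}, the long-run probability that any job waits is again $e^{-\Omega(N^c)}$. The choice $\theta=\sqrt C$, which does not involve $\alpha$, gives $e^{-\Omega(N^{c/2})}$ by \eqref{eq:backlog}.

\subsection{Implementation on Crowd Platforms}

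The platform keeps a counter of assigned hours for each resource and serializes the customers' choices. A new job consults the prices $O(\log n)$ times on average, or once under Poisson arrivals. Arrival rates are never used. The prices do involve the mean supplies, but these can be learned, provided the platform knows which pairs $(l,s)$ are resources.

Let $t_1=2$, $t_{k+1}=t_k^2$, and $\delta_k=t_k^{-1/3}$. During epochs $t_k<t\le t_{k+1}$, replace $c_p$ by
\[
\hat c_p=\max\Big\{1,\ \frac{1-\delta_k}{t_k}\sum_{u=1}^{t_k}Y_p(u)\Big\}
\]
and $C$ by $\min_p\hat c_p$. Up to epoch $t_1$, use $\hat c_p=1$.

\begin{theorem}
\label{thm:learn}
Suppose in addition that every $Y_p(t)$ has a finite exponential moment, as it does under the domination hypotheses of \cite{CVV}. For either rule $\theta=\sqrt C$ or $\theta=\alpha C/40$, the conclusions of Thm.~\ref{thm:multi} remain true when the scheme uses these estimates.
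\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}

With the first rule, the scheme needs neither prior statistics nor a tuning parameter.

\section{Conclusion}

In regular markets, decentralized hiring needs no symmetry among skills or categories. Its guaranteed share of the outer region depends only on the smallest mean supply and the number of skills per job. In the worst case, central planning cannot improve the order of the loss or of the backlog exponent. We have shown the constant $2$ to be optimal only for $\log C\ll\log d\ll C$, and have not optimized the other constants. We leave open whether $\Delta$ can be replaced by $d$ in the backlog bound.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Let $Y$ be Poisson with mean $C$. For integers $1\le u\le C$, the bound $u!\le e\sqrt u\,(u/e)^u$ gives
\begin{equation}
\Pr(Y=u)\ge\frac{e^{-J(u)}}{e\sqrt C},\qquad J(u):=C-u+u\log\frac uC\le\frac{(C-u)^2}{\max\{C,2u\}}.
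\label{eq:poisson}
\end{equation}
The two bounds on $J$ follow from $\log x\le x-1$, and from $J(C)=J'(C)=0$ with $J''(u)=1/u$. The interval of length $\sqrt C$ ending at $(1-2\alpha)C$ contains at least $\sqrt C/2$ integers. Summing over them,
\begin{equation}
\psi:=\Pr\big(Y\le(1-2\alpha)C\big)\ge\frac1{2e}e^{-(2\alpha C+\sqrt C)^2/C}\ge e^{-4-8\alpha^2C}.
\label{eq:psi}
\end{equation}

\emph{Part (a).} Take $d$ skills and one job type that needs all of them, so that $\Lambda=[0,C]$. At most $\min_sY_s$ jobs are allocated per epoch, so it suffices to show $\EX\min_sY_s<(1-\alpha)C$. Jensen's inequality in $Y_1$ gives
\[
\EX\min_sY_s\le\EX\min\{C,Y_2,\dots,Y_d\}.
\]
If $\alpha\sqrt C<1/e$, the claim follows from $\EX(C-Y)^+=C\Pr(Y=C)\ge\sqrt C/e$. Otherwise $\log d\ge100/e^2>13$, and \eqref{eq:psi} gives $(d-1)\psi\ge(d-1)e^{-4}d^{-0.08}\ge1$. Then $\min_{s\ge2}Y_s\le(1-2\alpha)C$ with probability at least $1-1/e>1/2$, and the claim follows again.

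\emph{Part (b).} We use a random instance and a union bound, as is standard for integrality gaps, but include the randomness of supply. All $O(1)$ terms are uniform in $\alpha$. Set
\[
I=\frac{\alpha^2C}{4(1-\alpha)},\quad w=\Big\lceil\frac{\alpha C}2\Big\rceil+1,\quad k=C-2w,\quad m=kC,\quad N=C^5,\quad S=\lceil C^8e^I\rceil.
\]
Then $(1-\alpha)C-4\le k\le(1-\alpha)C-2$, and $S\le\min\{d,e^C\}$ for large $C$. Let the $r_{j,s}$ be independent Bernoulli variables of mean $1/C$.

Fix $x\in\mathbb Z_+^N$ with $\|x\|=m$, and put $Z_s=\sum_jx_jr_{j,s}$. For convex $f$ and i.i.d.\ $\xi_1,\dots,\xi_u$, Jensen's inequality gives $\EX f(\xi_1+\dots+\xi_u)\le\EX f(u\xi_1)$. Apply this for each $j$ in turn, and note that $Z_s\le m$. With $Z\sim\mathrm{Bin}(m,1/C)$ independent of $Y$, we get
\[
m\Pr(Z_s>Y_s)\ge\EX(Z_s-Y_s)^+\ge\EX(Z-Y)^+\ge\Pr(Z=k+w)\Pr(Y=C-w-1).
\]
The type-class bound \cite[Thm.~11.1.4]{CT} states that $\Pr(Z=u)\ge(m+1)^{-1}e^{-mD(u/m\|1/C)}$, where $D$ is binary relative entropy. Taylor's theorem gives $D(y\|\delta)\le(y-\delta)^2/(2\delta(1-\delta))$ for $\delta\le y\le1/2$. Together with \eqref{eq:poisson}, this yields
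\[
\Pr(Z_s>Y_s)\ge\frac{1}{em(m+1)\sqrt C}\exp\Big\{-\frac{w^2}{2k(1-1/C)}-\frac{(w+1)^2}{2k}\Big\}\ge C^{-5}e^{-I}
\]
for large $C$, because $m\le C^2$ and the exponent is $-I+O(1)$.

These events are independent across skills. Hence the job vector $x$ can be allocated with probability at most $e^{-C^3}$. There are at most $N^m\le e^{5C^2\log C}$ such vectors. The event $F$ that some $m$ jobs can be allocated therefore has probability at most $e^{-C^3/2}$, over $r$ and the supplies together.

By Markov's inequality, $\Pr(F\mid r)\le4e^{-C^3/2}$ with probability at least $3/4$. By Chernoff's bound, every skill is needed by at most $C^4+C^3$ types, except with probability $Se^{-C^2/3}$. Fix $r$ with both properties. Every type needs some skill, since otherwise $F$ would be certain, and no type needs more than $S\le d$.

Under any policy, the number of jobs allocated in an epoch is at most $m-1+1_F\sum_sY_s$. By Cauchy--Schwarz and $S\le e^C$, its mean is at most $m$. On the other hand, the rates $\lambda_j=(1-\alpha)C/(C^4+C^3)$ lie in $(1-\alpha)\Lambda$ and satisfy
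\[
\sum_j\lambda_j=\frac{(1-\alpha)C^3}{C+1}\ge(1-\alpha)C(C-1)>m.
\]
Thus $\vl\notin\CG$.

\emph{Part (c).} We have $B(t)\ge(A(t)-Y(t))^+$. By Jensen's inequality, $\EX B(t)\ge\EX((1-\alpha)C-Y)^+\ge\alpha C\psi$. Now use \eqref{eq:psi} and $H\le C$.

\section{Proof of Proposition~\ref{prop:service}}
\label{app:service}

We may assume $W\ne0$. Let $a_i$ be the vector of item $i$, and put
\[
V_p=\frac{W_p}{c_p},\qquad P_{i,p}=\sum_{k\ne i}a_{k,p}1\{\tau_k<\tau_i\}.
\]
Item $i$ can be left waiting only on the event $F_i$ that $a_{i,p}+P_{i,p}>Y_p$ for some resource $p$ that it uses. For each $i$, fix a number $v_i$ such that $v_i\ge V_p$ for all resources $p$ used by $i$. We will make two different choices of these numbers.

\emph{Step 1: blocking of one item.} Let $x_0=1-\epsilon-4\gamma$. We claim that
\begin{equation}
\Pr(F_i\mid\tau_i=\tau)\le e^{-2\theta(x_0-\tau v_i)^+}.
\label{eq:block}
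\end{equation}
Put $x=\tau v_i$. We may assume $x<x_0$. Let $z=(1-x)/2\in(0,1/2]$. Since $xe^z=(1-2z)e^z\le1$, we have $x(e^z-1)\le xz+z^2/2$. For a resource $p$ used by $i$, independence and $a_{k,p}\le1$ give
\[
\EX[e^{zP_{i,p}}\mid\tau_i=\tau]\le e^{\tau W_p(e^z-1)}\le e^{c_p(xz+z^2/2)}.
\]
Combining this with \eqref{eq:S},
\[
\Pr(a_{i,p}+P_{i,p}>Y_p\mid\tau_i=\tau)\le e^{z+c_p(xz-z+z^2)}\le e^{1/2-C(1-x)^2/4}.
\]
Since $1-x=(\epsilon+4\gamma)+(x_0-x)$,
\[
C(1-x)^2/4\ge C\epsilon^2/4+2\gamma C(x_0-x)\ge\log d+1+2\theta(x_0-x).
\]
A union bound over the at most $d$ resources of item $i$ proves \eqref{eq:block}.

\emph{Step 2: the remaining potential at one resource.} Let $\Phi_p$ be the $p$th summand of $\Phi$. Build $W'$ by adding the unallocated items in decreasing order of $\tau_i$. Just after item $i$ is added, the load at $p$ is at most $W_p-P_{i,p}$. By convexity,
\[
\Phi_p(W')\le\theta\sum_ia_{i,p}1_{F_i}\,e^{\theta(W_p-P_{i,p})/c_p}.
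\]
Condition on $\tau_i=\tau$ and on the supplies. The indicators $1\{\tau_k<\tau\}$, $k\ne i$, are independent. As functions of them, $1_{F_i}$ is nondecreasing and the exponential is nonincreasing. For such functions, Harris's inequality \cite{Harris} bounds the mean of the product by the product of the means. The exponential does not involve the supplies. Also, $1-e^{-u}\ge(1-\gamma)u$ on $[0,\gamma]$, so
\[
\EX[e^{-\theta P_{i,p}/c_p}\mid\tau_i=\tau]=\prod_{k\ne i}\big(1-\tau(1-e^{-\theta a_{k,p}/c_p})\big)\le e^{\gamma-(1-\gamma)\theta\tau V_p}.
\]
Averaging over the supplies and using \eqref{eq:block}, we obtain
\begin{equation}
\EX\Phi_p(W')\le e^\gamma\theta\sum_ia_{i,p}\int_0^1e^{\theta V_p(1-(1-\gamma)\tau)-2\theta(x_0-\tau v_i)^+}\,d\tau.
\label{eq:master}
\end{equation}
Let $\sigma=1-2\gamma\in[3/4,1]$ and $g(x)=e^{-\theta\sigma x-2\theta(x_0-x)^+}$. This function has its maximum $e^{-\theta\sigma x_0}\le\eta$ at $x_0$. It decays at rate $\theta(2-\sigma)$ to the left and at rate $\theta\sigma$ to the right. Hence for $v>0$,
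\begin{equation}
\int_0^1g(\tau v)\,d\tau\le\frac{\eta\min\{\theta v,3\}}{\theta v}\le\frac{3.2\,\eta(1-e^{-\theta v})}{\theta v}.
\label{eq:g}
\end{equation}

\emph{Step 3: the first inequality.} Let $p(i)$ maximize $V_p$ among the resources used by $i$, and take $v_i=V_{p(i)}$. Replacing $V_p$ by $v_i$ only increases the nonzero terms of \eqref{eq:master}, and the integrand is then at most $e^{\theta v_i}g(\tau v_i)$. Sum over $p$, and use \eqref{eq:g}, $3.2e^\gamma\le4$, and $\|a_i\|\le\Delta a_{i,p(i)}$:
\[
\EX\Phi(W')\le4\eta\sum_i\|a_i\|\frac{e^{\theta v_i}-1}{v_i}\le4\Delta\eta\sum_{p:V_p>0}\frac{e^{\theta V_p}-1}{V_p}\sum_{i:p(i)=p}a_{i,p}\le4\Delta\eta\,\Phi(W).
\]
The last step holds because the inner sum is at most $W_p=c_pV_p$.

\emph{Step 4: the second inequality.} Now take every $v_i$ equal to $v=\max_pV_p$. If $V_p\ge(1-\gamma)v$, the integrand in \eqref{eq:master} is at most $e^{\theta V_p}g(\tau v)$. The first bound in \eqref{eq:g} then gives
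\[
\EX\Phi_p(W')\le3e^\gamma\eta\frac{W_p}{v}e^{\theta V_p}\le\tfrac72\eta c_pe^{\theta V_p}.
\]
For every other resource, $\Phi_p(W')\le c_pe^{\theta(1-\gamma)v}$. Since $\Phi(W)\ge C(e^{\theta v}-1)$, the second inequality holds with
\[
b=\tfrac72\eta\sum_pc_p+\sup_{u\ge0}\Big\{e^{\theta(1-\gamma)u}\sum_pc_p-\tfrac12\eta C(e^{\theta u}-1)\Big\}.
\]
This is finite, and is locally bounded as a function of $\theta$ and $(c_p)$.

\section{Proof of Proposition~\ref{prop:route}}
\label{app:route}

Choose $x_{j,a}\ge0$ with $\sum_ax_{j,a}=\lambda_j$ and $\rho_p:=c_p^{-1}\sum_{j,a}x_{j,a}a_p\le1-\alpha$. Then $\sum_pc_p\rho_p=H$. For the analysis only, give each new job $i$ of type $j$ an independent reference option $a_i^*$, equal to $a$ with probability $x_{j,a}/\lambda_j$. Put
\[
X^*=\sum_ia_i^*,\qquad\beta=1+2\gamma,\qquad W^*=W^0+\beta X^*.
\]

\emph{Step 1: the reference assignment.} Fix $p$ and let $z=\beta\theta/c_p\le\beta\gamma$. Apply \eqref{eq:A} with $e^{z_j}=\sum_a(x_{j,a}/\lambda_j)e^{za_p}$, omitting types of rate zero. This gives
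\[
\EX e^{zX_p^*}\le\exp\Big\{\sum_{j,a}x_{j,a}(e^{za_p}-1)\Big\}\le e^{z(1+z)c_p\rho_p}\le e^{\theta(1+4\gamma)\rho_p},
\]
since $\beta(1+\beta\gamma)\le1+4\gamma$ for $\gamma\le1/8$. Let $K=e^{\theta(1-\alpha+4\gamma)}$. The last expression is at most $K$, and by convexity it is also at most $1+K\rho_p/(1-\alpha)$. As $\Phi_p(W^*)=e^{zX_p^*}\Phi_p(W^0)+c_p(e^{zX_p^*}-1)$, we conclude that
\[
\EX\Phi(W^*)\le K\big(\Phi(W^0)+H/(1-\alpha)\big).
\]
It remains to show that $\EX\Phi(W^1)\le7\Phi(W^*)$, conditionally on the arrivals and the reference options. This is clear if $n=0$, so let $n\ge1$.

\emph{Step 2: a scalar inequality.} For $x,y,k\ge0$,
\begin{equation}
e^x(x-y)\ge k(e^x-1)-e^k(e^y-1+x).
\label{eq:scalar}
\end{equation}
With $u=k+y-x$, this reads $ue^x-k\le e^k(e^y-1+x)$, which is clear if $u\le0$. If $u>0$, then $ue^x\le e^{k+y-1}$. For $y\ge1$ this is at most $e^k(e^y-1)$. For $y<1$,
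\[
ue^x-k=u(e^x-1)+y-x\le xue^x+y\le xe^k+e^y-1.
\]

\emph{Step 3: best responses.} Suppose the new jobs currently hold options $a_i$. Let $W=W^0+\sum_ia_i$, $\pi_p=e^{\theta W_p/c_p}$, and $\kappa=1-\gamma/2$. Withdrawing $a_i$ lowers $\Phi$ by at least $\kappa\theta\langle\pi,a_i\rangle$. Then inserting $a_i^*$ raises it by at most $(1+\gamma)\theta\langle\pi,a_i^*\rangle\le\kappa\beta\theta\langle\pi,a_i^*\rangle$. A cheapest option does at least as well as $a_i^*$. One step therefore lowers $\Phi$ in expectation by at least $(\kappa/n)\,\theta\langle\pi,W-W^*\rangle$.

Apply \eqref{eq:scalar} with $x=\theta W_p/c_p$ and $y=\theta W_p^*/c_p$, and sum with weights $c_p$. All options of a job have the same total hours, so $\theta\|W\|\le\theta\|W^*\|\le\Phi(W^*)$. Thus for every $k\ge0$,
\[
\theta\langle\pi,W-W^*\rangle\ge k\Phi(W)-2e^k\Phi(W^*).
\]
Let $f_m$ be the expected potential after $m$ steps, divided by $\Phi(W^*)$. This sequence is nonincreasing and satisfies $f_{m+1}\le f_m-(\kappa/n)(kf_m-2e^k)$. Put $\ell_m=\log(f_m/(2e))$. If $\ell_m\ge0$, the choice $k=\log(f_m/2)$ gives $f_{m+1}\le f_m(1-\kappa\ell_m/n)$. Hence in all cases $\ell_{m+1}^+\le(1-\kappa/n)\ell_m^+$.

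Initially each resource receives at most $n$ new hours, so
\[
\Phi(W)\le e^{\gamma n}\big(\Phi(W^0)+\theta\|X^*\|\big)\le e^{\gamma n}\Phi(W^*).
\]
Thus $\ell_0^+\le\gamma n$. After $m=\lceil2n\log n\rceil$ steps we have $\ell_m^+\le\gamma n^{1-2\kappa}\le\gamma$. So $f_m\le2e^{1+\gamma}<7$, as required.

\emph{One-pass routing.} Order the new jobs by independent uniform stamps in $[0,1]$. With independent Poisson counts, the types then enter as independent Poisson processes. Let $f(u)$ be the expected potential at stamp $u$; it is finite by \eqref{eq:A}. Comparing each choice with a reference option gives
\[
f'(u)\le\theta(1+\gamma)\,\EX\sum_pc_p\rho_p\pi_p\le\theta(1+\gamma)\big((1-\alpha)f(u)+H\big).
\]
Integrating yields $f(1)\le K\big(\Phi(W^0)+H/(1-\alpha)\big)$.

\section{Proofs of Theorems~\ref{thm:single} and \ref{thm:multi}}
\label{app:main}

Let $W(t)$ be the vector of hours waiting just after epoch $t$, and let $\mathcal F_t$ be the history up to then. The supplies and the contention order of an epoch are independent of its arrivals and routing. Since $4\eta\cdot7e^{\theta(1-\alpha+4\gamma)}=q$, Props.~\ref{prop:service} and \ref{prop:route} give
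\begin{align}
\EX[\Phi(W(t+1))\mid\mathcal F_t]&\le q\Big(\Phi(W(t))+\frac H{1-\alpha}\Big)+b,\label{eq:rec1}\\
\EX[\Phi(W(t+1))\mid\mathcal F_t]&\le\Delta q\Big(\Phi(W(t))+\frac H{1-\alpha}\Big).\label{eq:rec2}
\end{align}
Moreover $\theta B(t)\le\Phi(W(t))$. Iterating \eqref{eq:rec1} proves stability when $q<1$. Iterating \eqref{eq:rec2} proves \eqref{eq:backlog} when $\Delta q<1$.

For (i), $\alpha_0\le\alpha<1$ forces $\sqrt C>16$. So $\theta=\sqrt C$ is less than $C/8$, and $q\le28e^{-4}<1$.

For (ii), take $\theta=\alpha C/40$. We have $C\epsilon^2\le8(1+\log d)\le12\log(2\Delta)$, so $\epsilon\le\alpha/10$ and $q\le28e^{-\alpha^2C/80}$. Also $e^{\alpha^2C/160}\ge(2\Delta)^7\ge112\Delta$. Therefore $\Delta q\le\frac14e^{-\alpha^2C/160}$. Since $1-\alpha\ge1/2$ and $1/\theta\le\alpha$, the right side of \eqref{eq:backlog} is at most $\alpha e^{-\alpha^2C/160}H$. This completes the proof of Thm.~\ref{thm:multi}.

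When $L=1$, routing has no effect, and Alg.~\ref{alg:priced} is GreedyJob for every $\theta$. This proves Thm.~\ref{thm:single}.

\section{Proof of Theorem~\ref{thm:learn}}
\label{app:learn}

We may assume $q<1$. Then $\epsilon<1$ and $\gamma<1/10$, and in particular $C>4$. Call the epochs $t_k<t\le t_{k+1}$ phase $k$, and let $\Phi^{(k)}$ be the potential formed from that phase's estimates. Call a probability \emph{negligible} if it decays faster than every power of $t_k$.

Let $\mathcal G_k\in\mathcal F_{t_k}$ be the event that $(1-2\delta_k)c_p\le\hat c_p\le c_p$ for all $p$ in phase $k$. By Bernstein's inequality, its complement has probability $e^{-\Omega(\delta_k^2t_k)}$, which is negligible.

On $\mathcal G_k$, condition \eqref{eq:S} holds with $\hat c_p$ in place of $c_p$. Also, $\vl$ lies in $(1-\alpha)/(1-2\delta_k)$ times the outer region defined by $(\hat c_p)$. The proofs of the two propositions use no other property of the numbers $c_p$. Hence, for large $k$, \eqref{eq:rec1} and \eqref{eq:rec2} hold for $\Phi^{(k)}$ throughout phase $k$ on $\mathcal G_k$. Their parameters $q$, $\alpha$, and $\theta$ converge to the true values uniformly on $\mathcal G_k$, and $b$ stays bounded.

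The backlog never exceeds the initial backlog plus all arrivals. So \eqref{eq:A} gives $\EX[\Phi^{(k)}(W(t_k));\mathcal G_k]\le e^{O(t_k)}$. The phase lasts $t_k^2-t_k$ epochs, and geometric contraction over this time makes the contribution of the initial value $o(1)$. Thus
\begin{equation}
\EX[\Phi^{(k)}(W(t_{k+1}));\mathcal G_k]\le R+o(1)
\label{eq:phase}
\end{equation}
for a constant $R<\infty$. If $\Delta q<1$, we can take $R=\Delta qH/((1-\Delta q)(1-\alpha))$.

Let $\mathcal E_k=\mathcal G_k\cap\mathcal G_{k+1}\cap\{B(t_{k+1})\le t_k^{1/4}\}$, an event in $\mathcal F_{t_{k+1}}$. The potential grows exponentially in $B$, so \eqref{eq:phase} and Markov's inequality show that $\Pr(\mathcal E_k^c)$ is negligible. On $\mathcal E_k$ the parameters of the two phases differ by $O(\delta_k)$, and $\delta_kt_k^{1/4}\to0$. Consequently, on this event,
\[
\Phi^{(k+1)}(W(t_{k+1}))\le(1+o(1))\,\Phi^{(k)}(W(t_{k+1}))+o(1).
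\]
The recursions now bound $\EX[\Phi^{(k+1)}(W(t));\mathcal E_k]$ uniformly over phase $k+1$. The bound is $O(1)$ in general, and is $R+o(1)$ with the stated $R$ when $\Delta q<1$.

Finally, $\EX B(t)^2=O(t_k^8)$ for $t\le t_{k+2}=t_k^4$. By Cauchy--Schwarz, $\EX[B(t);\mathcal E_k^c]=o(1)$ uniformly over phase $k+1$. Since $(\theta-o(1))B(t)\le\Phi^{(k+1)}(W(t))$ on $\mathcal E_k$, both stability and \eqref{eq:backlog} follow.

\end{document}
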